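# The Horizon Needed for Long Locally-Improving Policy Sequences in Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Every run of policy iteration on a Markov Decision Problem (MDP) traces a sequence of locally-improving policies. Agarwal, Wajid, and Kalyanakrishnan (2025) construct deterministic MDPs with $n$ states and $k$ actions on which such a sequence has length $\Omega(\lfloor k/2\rfloor^n)$, improving on an earlier bound of $\Omega(k^{n/2})$. Their construction is undiscounted, and it persists when the discount factor $\gamma$ is close enough to 1. How close to 1 must $\gamma$ be for any deterministic construction to do as well?

Let $H=1/(1-\gamma)$ be the horizon. Allowing arbitrary real rewards, we prove that a locally-improving sequence on a deterministic MDP has at most $\mathrm{poly}(n,k)\cdot H^{1/3}k^{2n/3}$ steps. If the MDP is acyclic, as both constructions are, the bound improves to $\mathrm{poly}(n,k)\cdot H^{1/2}k^{n/2}$. For $k\ge6$ and $H\le\lfloor k/2\rfloor^n$, we construct acyclic MDPs that match the second bound to within a factor of $\mathrm{poly}(n,k)\cdot H^{O(1/\log k)}$. Hence the least horizon at which deterministic MDPs admit $\lfloor k/2\rfloor^n$ steps is $k^{(1+o(1))n}$ as $n,k\to\infty$. For every fixed $\gamma$ and $k\ge2$, our first bound is exponentially smaller in $n$ than the best previous bound covering all policy iteration algorithms on deterministic MDPs.

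## 1 Introduction

Policy iteration (PI) (Howard 1960) solves an MDP by repeatedly replacing some of the current actions with improving ones. Its variants, including the Simplex method on the associated linear program, differ in which improvements they select. The longest sequence of improvements available on an MDP therefore bounds the running time of the whole family.

For *deterministic* MDPs (DMDPs) with $n$ states and $k$ actions, Ashutosh et al. (2020) exhibit sequences of length $\Omega(k^{n/2})$. Half of their states implement a counter, and the other half serve to reset its digits. Agarwal, Wajid, and Kalyanakrishnan (2025) assign the resets to half of the *actions* instead, and reach $\Omega(\lfloor k/2\rfloor^n)$. They work with total reward, and observe that their bound extends by continuity to all discount factors above some $\gamma_0$, which may depend on $n$ and $k$.

Can this dependence be removed? Applications commonly fix a discount factor such as $0.99$, so it matters whether the longer sequences exist there. We show that for large $k$ and $n$ they do not, whichever deterministic construction is used. Writing $H=1/(1-\gamma)$, our results are as follows.

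- **All DMDPs.** Every locally-improving sequence has at most $\mathrm{poly}(n,k)\cdot H^{1/3}k^{2n/3}$ steps. For $k\ge10$, achieving $\lfloor k/2\rfloor^n$ steps therefore requires $\gamma$ to be exponentially close to 1. The previous upper bound for the whole PI family (Goenka et al. 2025) grows faster than $(k-1)^n$.
- **Acyclic DMDPs.** If every policy terminates, there are at most $\mathrm{poly}(n,k)\cdot H^{1/2}k^{n/2}$ steps. Thus at every fixed discount factor, the growth rate $k^{n/2}$ is optimal for this class. We also give a construction showing that the exponent $1/2$ on $H$ is optimal as $k\to\infty$.

Determinism is essential: with stochastic transitions, $\lfloor k/2\rfloor^n$ steps are possible at every discount factor.

Section 2 fixes notation and Section 3 reviews earlier bounds. Section 4 contains our constructions. The upper bounds, which are our main result, are proved in Section 5. Section 6 describes what remains open.

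## 2 Deterministic Markov Decision Problems

A DMDP has a set $S$ of $n$ states, a set $A$ of $k$ actions, a terminal state $\tau\notin S$, and a discount factor $\gamma\in(0,1)$. Taking action $a$ at state $s$ earns a reward $R(s,a)\in\mathbb R$ and leads to the next state $\nu(s,a)\in S\cup\{\tau\}$. The values of a policy $\pi:S\to A$ are given by $V^\pi(\tau)=0$ and

$$V^\pi(s)=R(s,\pi(s))+\gamma V^\pi(\nu(s,\pi(s))).\tag{1}$$

The DMDP is *acyclic* if every policy reaches $\tau$ from every state. In that case (1) also makes sense for $\gamma=1$, the total reward setting.

### 2.1 Policy Improvement

The *action value* and the *gain* of action $a$ at state $s$ are

$$Q^\pi(s,a)=R(s,a)+\gamma V^\pi(\nu(s,a)),\qquad G^\pi(s,a)=Q^\pi(s,a)-V^\pi(s).$$

For stochastic transitions, the value of the next state is replaced by its expectation. A policy $\pi'\ne\pi$ *locally improves* $\pi$ if $G^\pi(s,\pi'(s))>0$ at every state $s$ where the two differ. Such states are said to *switch*. We use the policy improvement theorem in the following form (Puterman 2014, Section 6.4; see also Goenka et al. 2025).

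**Theorem 1.** *If $\pi'$ locally improves $\pi$, then $V^{\pi'}(s)\ge V^\pi(s)$ for all $s\in S$, and the inequality is strict at every state that switches.*

### 2.2 Locally-Improving Policy Sequences

A sequence $\pi_0,\dots,\pi_N$ is *locally-improving* if each policy locally improves its predecessor. It has $N$ *steps*, and $N<k^n$ by Theorem 1. We do not insist that $\pi_N$ be optimal, since every sequence can be extended until it is.

For $n,k\ge2$, let $g(n,k,\gamma)$ be the largest number of steps on any $n$-state, $k$-action DMDP with discount factor $\gamma$. Let $g_{\rm ac}(n,k,\gamma)$ be the corresponding maximum over acyclic DMDPs. Throughout,

$$H=\frac1{1-\gamma},\qquad m=\lfloor k/2\rfloor .$$

We write $F\lesssim F'$ if $F\le(nk)^CF'$ for an absolute constant $C$. In particular, the hidden factor does not depend on $\gamma$ or on the rewards.

## 3 Known Bounds

Melekopoglou and Condon (1994) show that all $2^n$ policies of a stochastic 2-action MDP can be visited. The constructions of Ashutosh et al. (2020) and of Agarwal, Wajid, and Kalyanakrishnan (2025), described above, are deterministic and acyclic.

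The closest upper bound is due to Goenka et al. (2025), who prove that for every $\gamma$,

$$g(n,k,\gamma)\lesssim\alpha(k)^n,\qquad \alpha(k)=\frac{k-1+\sqrt{(k-1)^2+4}}2 .$$

Their starting point is that the "path-cycle" followed from a switching state can never recur. We start from the same observation, and then use discounting to show that most path-cycles cannot occur together in one run. Note that $k^{2/3}<\alpha(k)$ for every $k\ge2$. For $k=2$ the two bases are about $1.587$ and $1.618$, and for $k=1000$ they are $100$ and about $999$.

Much smaller bounds hold for particular switching rules. Howard's PI and the max-gain Simplex method take a number of steps polynomial in $n$, $k$, and $H$ (Ye 2011; Hansen, Miltersen, and Zwick 2013). On DMDPs, the latter is strongly polynomial for every $\gamma$ (Post and Ye 2015), whereas the former can take exponentially many steps when $\gamma$ is exponentially close to 1 (Zhong and Ye 2026). These polynomial bounds rely on greedy choices and do not apply to arbitrary locally-improving sequences.

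## 4 Lower Bounds for a Given Horizon

In this section we show how many steps a given horizon can support.

**Theorem 2.** *Fix $n,k\ge2$ and $\gamma\in(0,1)$.*

1. *$g_{\rm ac}(n,k,\gamma)\ge(k-1)k^{\lfloor(n-1)/2\rfloor}$.*
2. *If $1\le h\le n$ and $H\ge2n^3m^h$, then $g_{\rm ac}(n,k,\gamma)\ge m^hk^{\lfloor(n-h)/2\rfloor}$.*

The construction joins the two earlier ideas. Its $h$ most significant digits are reset by actions that skip a state, following Agarwal, Wajid, and Kalyanakrishnan (2025). The other digits are reset by partner states, following Ashutosh et al. (2020), whose bound is essentially part 1.

### 4.1 Digits Reset by Actions

Take states $1,\dots,h$, identify $\tau$ with $0$, and put $\rho_j=(h+1)m^{h-j}$ for $0\le j\le h$. For each $e\in\{0,\dots,m-1\}$, state $j\ge2$ has two actions:

- $w_e$ leads to $j-1$ with reward $e\rho_j$;
- $z_e$ leads to $j-2$ with reward $(e+1)\rho_{j-1}-j$.

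State 1 has the actions $w_e$, defined in the same way, and one action $z_0$ that leads to $\tau$ with reward $\rho_0-1$. Any remaining actions are unused copies of $w_0$.

**Lemma 3.** *If $\gamma=1$ or $H\ge2h^3m^h$, this DMDP has a locally-improving sequence of single switches in which state $h$ switches at least $m^h$ times.*

*Proof.* First let $\gamma=1$, and start with $w_0$ at every state. By induction on $j$, we build a sequence of single switches at states $1,\dots,j$, each with gain at least 1. In it, state $j$ switches away from a $w$-action $m^j$ times, and immediately after each switch away from $w_e$,

$$V(j)-V(j-1)\ge(e+1)\rho_j-j.\tag{2}$$

For $j=1$, take $w_0\to w_1\to\dots\to w_{m-1}\to z_0$. The gains are $\rho_1$ or $\rho_1-1$, and (2) holds.

Now let $j<h$. Immediately before each switch of state $j$ away from some $w_e$, insert the switches $w_0\to\dots\to w_{m-1}\to z_e$ at state $j+1$. Immediately after it, insert $z_e\to w_0$ at state $j+1$. The old gains are unchanged, since $j+1$ is unreachable from lower states.

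The new switches between $w$-actions have gain $\rho_{j+1}$ and satisfy (2) for $j+1$. While state $j$ takes $w_e$,

$$Q(j+1,z_e)=V(j)+m\rho_{j+1}-(j+1).$$

So the switch to $z_e$ has gain $\rho_{j+1}-(j+1)\ge1$ and also satisfies (2) for $j+1$. After state $j$ switches, (2) shows that returning to $w_0$ has gain at least 1. State $j+1$ leaves a $w$-action $m\cdot m^j$ times, which completes the induction.

Finally, all rewards lie in $[0,\rho_0]$, and every path has at most $h$ actions. Discounting lowers the total reward of a path by an amount between 0 and

$$\sum_{r=0}^{h-1}(1-\gamma^r)\rho_0\le\frac{h^2\rho_0}{2H}\le\frac12 .$$

Each gain is the difference of two such totals, so it stays positive. ∎

### 4.2 Digits Reset by States

**Lemma 4.** *Suppose an acyclic $k$-action DMDP has a locally-improving sequence of single switches in which some state switches $M\ge1$ times. Adding two states, with $\gamma$ unchanged, gives such a DMDP and sequence in which some state switches $kM$ times.*

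*Proof.* Let $s$ be the given state, and let $\eta>0$ be the least gain among its switches. By acyclicity, a switch at $s$ leaves the action values at $s$ unchanged and raises $V(s)$ by its gain.

Add a copy $s'$ of $s$ with all rewards raised by $\eta/2$, starting on the same action as $s$. Add also a state $s''$, starting on action 0. Its action 0 leads to $s'$ with reward 0, and its action $a\in\{1,\dots,k-1\}$ leads to $s$ with reward $a\gamma\eta/(2k)$.

After each switch at $s$ we have $V(s)\ge V(s')+\eta/2$, so $s''$ can switch through $1,2,\dots,k-1$. Next, $s'$ copies the switch of $s$, with the same gain. Now $V(s')=V(s)+\eta/2$, so $s''$ can return to action 0 with gain $\gamma\eta/(2k)$. Thus $s''$ switches $k$ times for each switch of $s$. ∎

*Proof of Theorem 2.* For part 1, begin with one state that switches through $k$ terminating actions of increasing reward. For part 2, begin with Lemma 3. Apply Lemma 4 while two states remain available, and leave any last state idle. ∎

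### 4.3 The Obstacle Created by Discounting

The actions $w_e$ and $z_e$ reach state $j-2$ in two steps and one step, respectively. When $V(j-2)$ rises by $\Delta$, their comparison therefore drifts by $\gamma(1-\gamma)\Delta$. Lemma 3 uses a long horizon to make this drift negligible. A stochastic transition can cancel it exactly.

**Proposition 5.** *For all $n,k\ge2$ and $\gamma\in(0,1)$, some $n$-state, $k$-action MDP with discount factor $\gamma$ has a locally-improving sequence with at least $m^n$ steps.*

*Proof.* Take the DMDP of Section 4.1 with $h=n$, and multiply the rewards at state $j$ by $\gamma^j$. For $j\ge2$, let $z_e$ lead to $j-2$ with probability $\gamma$ and to $\tau$ otherwise. By induction on $j$, under every policy the action values at $j$ are $\gamma^j$ times their original undiscounted values. Hence the sequence of Lemma 3 remains locally-improving. ∎

We now show that for large $k$, no deterministic design can achieve the same effect.

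## 5 Main Result: Upper Bounds in Terms of the Horizon

**Theorem 6.** *Fix $n,k\ge2$ and $\gamma\in(0,1)$. Let $\pi_0,\dots,\pi_N$ be a locally-improving sequence on an $n$-state, $k$-action DMDP with discount factor $\gamma$.*

1. *$N\lesssim H^{1/3}k^{2n/3}$.*
2. *If every cycle formed by a policy in the sequence has at most $c_0$ states, then $N\lesssim H^{1/2}k^{n/2}+k^{(n+c_0)/2}$. In particular, $g_{\rm ac}(n,k,\gamma)\lesssim H^{1/2}k^{n/2}$.*

The proof distinguishes two ways of resetting the states on a path. If each has its own helper outside the path, resets are expensive in states. Otherwise there is a short connection between two states of the path, which cuts the path into two pieces. Because of drift, *each piece alone* nearly identifies the current time. Few combinations of the two pieces can then occur.

For the proof, turn $\tau$ into an ordinary state with $k$ identical zero-reward self-loops, which never switches. This replaces $n$ by $n+1$ and $c_0$ by $\max(c_0,1)$, changes that $\lesssim$ absorbs. So we assume there is no terminal state. Write $x_s(i)=V^{\pi_i}(s)$. By Theorem 1, each $x_s$ is a nondecreasing function of the *time* $i$.

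### 5.1 Lassos and Windows

A *lasso*, or path-cycle, is a list $P=((v_1,a_1),\dots,(v_\ell,a_\ell))$ with distinct states, where $\nu(v_j,a_j)=v_{j+1}$ for $j<\ell$, and $\nu(v_\ell,a_\ell)=v_{t+1}$ for some $0\le t<\ell$. We call $\nu(v_j,a_j)$ the *successor* of $v_j$. The first $t$ pairs form the *tail*, and the others form the *cycle*. A cycle is itself regarded as a lasso, listed from its least state. There are at most $nk^\ell$ lassos with $\ell$ states.

The lasso is *in force* at time $i$ if $\pi_i(v_j)=a_j$ for all $j$. It then determines the values of its states.

A *window* is a nonempty set of consecutive times. A pair $(s,a)$ is *used* in window $J$ if $\pi_i(s)=a$ for some $i\in J$. In that case, $\nu(s,a)$ is a *target* of $s$ in $J$. A state *branches* in $J$ if it has at least two targets in $J$.

**Lemma 8.** *For every window $J$ and integer $b\ge0$, at most $n^2k^{b+1}$ lassos are in force at some time in $J$ and contain at most $b$ states that branch in $J$.*

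*Proof.* If $s$ does not branch, a switch from $a$ to $a'$ at $s$ within $J$ has gain $R(s,a')-R(s,a)$. Hence $s$ switches at most $k-1$ times within $J$. So $J$ splits into at most $nk$ windows in which all non-branching states keep their actions.

In each of these windows, a lasso in force is determined by its first state and by the actions at its branching states, listed in order of appearance. Padding that list to length $b$ leaves at most $nk^b$ possibilities. ∎

Let $D=\lceil\log_2(N+1)\rceil$, so that $D\lesssim1$. For $0\le d\le D$, the *dyadic windows of level $d$* are the nonempty sets

$$\{j2^d,\dots,(j+1)2^d-1\}\cap\{0,\dots,N\},\qquad j\ge0 .$$

We regard the level as part of the window. These windows form a tree with at most two children per node, whose root contains all times.

### 5.2 Links

A *link* of a lasso $P$ in a window $J$ is a list of state-action pairs, all used in $J$, in one of the following three forms. Each arrow denotes one pair, and the *ends* $p,q$ are states of $P$.

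| Form | Pairs | Conditions | Associated functions $X_0,\dots,X_r$ |
|---|---|---|---|
| Chord | $p\to q$ | $q$ is not the successor of $p$; possibly $p=q$ | $x_p,\ \gamma x_q$ |
| Fork | $p\to y\leftarrow q$ | $p\ne q$; $y$ is outside $P$ | $x_p,\ \gamma x_y,\ x_q$ |
| Double fork | $p\to u\leftarrow v\to y\leftarrow q$ | $p\ne q$; $u,y$ are outside $P$ | $x_p,\ \gamma x_u,\ x_v,\ \gamma x_y,\ x_q$ |

A link is *proper* if its ends are both on the tail of $P$ or both on its cycle. Its *potential* is $\phi=X_0+\dots+X_r$, a nondecreasing function of time.

We shall group windows by how much a potential increases over them. Although the rewards are arbitrary, few groups are needed. The next lemma is a variant of one that Radzik (1992) attributes to Goemans.

**Lemma 9.** *Let $\phi$ be the potential of a link. The number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain a difference $\phi(i')-\phi(i)$ is $\lesssim1$.*

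*Proof.* List the $L=nk(n+1)^2$ numbers

$$\gamma^jR(s,a)\quad\text{and}\quad\frac{\gamma^jR(s,a)}{1-\gamma^c}\qquad(s\in S,\ a\in A,\ 0\le j\le n,\ 1\le c\le n).$$

Every $x_s(i)$ and every $\gamma x_s(i)$ is the sum of a sublist. Hence each difference $\phi(i')-\phi(i)$ is an integer combination of the list with coefficients in $[-5,5]$.

Pick one difference from every second occupied interval, obtaining $T$ positive numbers. In increasing order, each is more than twice the previous one, so their $2^T$ subset sums are distinct. These sums are integer combinations of the list with coefficients in $[-5T,5T]$. Thus $2^T\le(10T+1)^L$, which gives $T=O(L\log L)$. ∎

The following lemma is the only step that introduces a dependence on $H$.

**Lemma 10.** *Let $\mathcal P$ be a set of lassos, each with $\ell$ states. Suppose each $P\in\mathcal P$ is assigned a dyadic window $J_P$ such that $P$ is in force at some time in $J_P$ and has a proper link in $J_P$. If no dyadic window is assigned to more than $M$ lassos, then*

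$$|\mathcal P|\lesssim\sqrt{HMk^\ell}.$$

*Proof.* For each $P$, fix a proper link and a time $i_P\in J_P$ at which $P$ is in force. Let $\Delta_P$ be the increase in the link's potential from the first to the last time of $J_P$. The end $p$ has two different targets in $J_P$, so it switches there. Hence $\Delta_P>0$ by Theorem 1.

Partition $\mathcal P$ into classes according to the following data:

- the link and the level of $J_P$;
- the first state of $P$, and the positions of $p$ and $q$ in $P$;
- the power of two $\delta$ satisfying $\delta\le\Delta_P<2\delta$.

A link has at most four pairs, so by Lemma 9 the number of classes is $\lesssim1$. It suffices to bound one class. Within it, the functions $X_j$ and $\phi$ are fixed.

**Step 1: The link nearly fixes the differences between the $X_j$.** At a time when the $j$-th pair of the link is used, (1) says that $X_{j-1}-X_j$ equals a constant, namely plus or minus the reward of that pair. Both functions are nondecreasing, and each increases by at most $2\delta$ over $J_P$. So at time $i_P$, their difference is within $2\delta$ of that constant. Since $r\le4$, there are constants $\kappa_{jj'}$, depending only on the class, such that

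$$|X_j(i_P)-X_{j'}(i_P)-\kappa_{jj'}|\le8\delta\qquad(0\le j,j'\le r).\tag{3}$$

**Step 2: Each of two pieces nearly fixes the potential.** Let the *inner piece* of $P$ consist of its pairs from the earlier end up to, but excluding, the later end. Let the *outer piece* consist of all the other pairs. Within the class, the two pieces determine $P$.

The inner piece is a walk of a fixed length $\lambda$ from a fixed state, so it has at most $k^\lambda$ possibilities. The outer piece consists of two walks with fixed starting states and lengths, so it has at most $k^{\ell-\lambda}$ possibilities.

We claim that each piece implies, whenever its actions are taken, an equation

$$X_0=C+\theta X_r\quad\text{or}\quad X_r=C+\theta X_0,\qquad 0\le\theta\le\gamma,\tag{4}$$

which depends only on the piece and the class. Write $X_r=\gamma^\epsilon x_q$, where $\epsilon=1$ for a chord and $\epsilon=0$ otherwise. If $p=q$, the link is a chord and $X_r=\gamma X_0$ always holds. If $p\ne q$, repeated use of (1) gives (4) in each of three cases.

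- *The piece contains a walk of length $j\ge1$ from $p$ to $q$.* Then $X_0=C+\gamma^{j-\epsilon}X_r$. For a chord, $q$ is not the successor of $p$, so $j\ge2$. Thus $j-\epsilon\ge1$ for every form of link.
- *The piece contains a walk of length $j\ge1$ from $q$ to $p$.* Then $X_r=C+\gamma^{j+\epsilon}X_0$.
- *The piece contains the entire lasso starting at one end.* Then the value of that end is determined, and (4) holds with $\theta=0$.

The inner piece falls under one of the first two cases. So does the outer piece if both ends are on the cycle. If both are on the tail, the outer piece falls under the third case. Since the link is proper, the claim follows.

Substitute (4) into (3) for the indices $0$ and $r$. As $1-\theta\ge1/H$, one of $X_0(i_P)$ and $X_r(i_P)$ is determined to within $8H\delta$. By (3), every $X_j(i_P)$ is then determined to within $16H\delta$. Hence either piece alone determines $\phi(i_P)$ to within $80H\delta$.

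**Step 3: Counting.** Put $P$ in *block* $\beta=\lfloor\phi(i_P)/(H\delta)\rfloor$. Let $I_\beta$ and $O_\beta$ be the numbers of distinct inner and outer pieces in block $\beta$. By Step 2, each piece occurs in at most 161 blocks, so

$$\sum_\beta I_\beta\le161\,k^\lambda,\qquad\sum_\beta O_\beta\le161\,k^{\ell-\lambda}.$$

Block $\beta$ contains at most $I_\beta O_\beta$ lassos.

For a second bound, consider the distinct windows $J_P$ occurring in the block. They have the same level, so they are disjoint. The intervals spanned by $\phi$ over these windows therefore have disjoint interiors. Each has length at least $\delta$ and meets $[\beta H\delta,(\beta+1)H\delta]$. Hence there are at most $H+2\le3H$ such windows, and the block contains at most $3HM$ lassos.

Take the geometric mean of the two bounds and apply the Cauchy–Schwarz inequality. The class has size at most

$$\sum_\beta\sqrt{3HM\,I_\beta O_\beta}\le161\sqrt{3HMk^\ell}.\qquad∎$$

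### 5.3 Proof of Theorem 6

For each step $i\in\{1,\dots,N\}$, choose a state that switches between $\pi_{i-1}$ and $\pi_i$. Let $P_i$ be the lasso followed from this state under $\pi_i$, and let $Z_i$ be its cycle. Denote their numbers of states by $\ell_i$ and $c_i$. By Theorem 1, $P_i$ gives its first state a higher value than at any earlier time. So $P_1,\dots,P_N$ are distinct.

Lemma 10 does not cover links between a tail and a cycle. We first divide time so as to exclude them.

**Phases.** If a cycle $Z$ is in force at two times, its states have the same values at both, and so cannot switch in between. The times at which $Z$ is in force thus form a window, its *lifetime*.

During this lifetime, an action leading into $Z$ from a state outside $Z$ has a constant action value. By the same argument, the times in the lifetime at which it is used are consecutive. Cut the lifetime wherever such an action begins or ceases to be used. This produces at most $2nk$ windows, the *phases* of $Z$. By construction:

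$$\text{a state that switches within a phase of $Z$ is outside $Z$, and has no target in $Z$ in that phase.}\tag{5}$$

Let $\Phi_i$ be the phase of $Z_i$ that contains $i$. Let $J_i$ be the dyadic window of highest level such that $i\in J_i\subseteq\Phi_i$ and $P_i$ has neither a chord nor a fork in $J_i$. It exists because the level-0 window $\{i\}$ qualifies.

Let $b_i$ be the number of states of $P_i$ that branch in $J_i$. By (5), each such state $v$ is on the tail, as is its successor $u(v)$. Choose another target $y(v)$ of $v$ in $J_i$. There is no chord, so $y(v)$ is outside $P_i$. There is no fork, so the states $y(v)$ are distinct. Therefore the $b_i$ sets $\{u(v),y(v)\}$ are pairwise disjoint and avoid $Z_i$, and

$$b_i\le n-\ell_i,\qquad c_i+2b_i\le n.\tag{6}$$

We divide the steps into two cases.

**Case 1: $J_i$ has a parent that is contained in $\Phi_i$.** By the choice of $J_i$, the lasso $P_i$ has a chord or a fork in the parent. By (5), both ends are on the tail, so the link is proper.

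Fix $\ell$, and assign this parent to each such $P_i$ with $\ell_i=\ell$. A window has at most two children. By (6) and Lemma 8, it is therefore assigned to at most $M=2n^2k^{n-\ell+1}$ lassos. Applying Lemma 10 and summing over $\ell$, the number $N_1$ of steps in Case 1 satisfies

$$N_1\lesssim\sqrt{Hk^n}.\tag{7}$$

**Case 2: $J_i$ is the root, or its parent is not contained in $\Phi_i$.** A phase contains at most two such windows of each level. So each cycle gives rise to at most $4nk(D+1)$ possibilities for $J_i$. By Lemma 8, for a given cycle $Z$ and integer $b$, the number of steps in Case 2 with $Z_i=Z$ and $b_i=b$ is $\lesssim k^b$.

Let $\mathcal Z(b,c)$ be the set of cycles with $c$ states for which there is at least one such step. By (6), the number $N_2$ of steps in Case 2 satisfies

$$N_2\lesssim\sum_{c+2b\le n}k^b\,|\mathcal Z(b,c)|.\tag{8}$$

Now $|\mathcal Z(b,c)|\le nk^c$ and $b+c\le(n+c)/2$. If all cycles have at most $c_0$ states, we get $N_2\lesssim k^{(n+c_0)/2}$. Together with (7), this proves part 2.

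**Long cycles.** For part 1, we show that

$$|\mathcal Z(b,c)|\lesssim\sqrt{Hk^{n-b}}.\tag{9}$$

For each $Z\in\mathcal Z(b,c)$, fix a step $i$ in Case 2 with $Z_i=Z$ and $b_i=b$. Partition the states outside $Z$ into $n-c-b$ *groups*: the $b$ sets $\{u(v),y(v)\}$ of that step, and singletons.

Call a window *quiet* for $Z$ if $Z$ has no chord in it, and no group contains targets, in that window, of two distinct states of $Z$. In a quiet window, each branching state of $Z$ has a target outside $Z$, and these targets lie in distinct groups. So at most $n-c-b$ states of $Z$ branch there.

The window $J_i$ is quiet, since $Z$ is in force throughout it. Let $K_Z$ be the quiet window of highest level among $J_i$ and its ancestors. By Lemma 8, any one dyadic window equals $K_Z$ for at most

$$M_0=n^2k^{n-c-b+1}$$

cycles $Z\in\mathcal Z(b,c)$. In particular, the number for which $K_Z$ is the root is at most

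$$\min(nk^c,M_0)\le\sqrt{nk^cM_0}\lesssim\sqrt{k^{n-b}}.$$

For every other $Z$, the parent of $K_Z$ is not quiet, and we claim that $Z$ has a link in it. If there is no chord, two distinct states of $Z$ have targets in one group. If these targets coincide, we have a fork. Otherwise they are $u(v)$ and $y(v)$ for some $v$. Both are targets of $v$ in $J_i$, and hence in the parent of $K_Z$, so we have a double fork.

The link is proper because $Z$ has no tail. Lemma 10, with $\ell=c$ and $M=2M_0$, now gives (9).

Finally, we use the inequality $\min(F,F')\le F^{1/3}F'^{\,2/3}$. By (9) and the bound $|\mathcal Z(b,c)|\le nk^{n-2b}$, each term of (8) is

$$\lesssim\min\!\left(k^{n-b},\sqrt{Hk^{n+b}}\right)\le H^{1/3}k^{2n/3}.$$

Likewise, (7) and $N_1<k^n$ give $N_1\lesssim H^{1/3}k^{2n/3}$. This proves part 1. ∎

### 5.4 The Horizon Required

**Corollary 11.** *Let $n,k\ge2$ and $m=\lfloor k/2\rfloor$.*

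1. *For fixed $k$ and $\gamma\in(0,1)$, $\lim_{n\to\infty}g_{\rm ac}(n,k,\gamma)^{1/n}=\sqrt k$.*
2. *If $k\ge6$ and $H\le m^n$, then*
$$k^{n/2}H^{1/2-\varepsilon_k}\lesssim g_{\rm ac}(n,k,\gamma)\lesssim k^{n/2}H^{1/2},\qquad\varepsilon_k=\frac{\log(k/m)}{2\log m}=O\!\left(\frac1{\log k}\right).$$
3. *A DMDP with a locally-improving sequence of $m^n$ steps has $H\gtrsim(m^3/k^2)^n$, and $H\gtrsim(m^2/k)^n$ if it is acyclic. Conversely, an acyclic DMDP with such a sequence exists whenever $H\ge2n^3m^n$.*

*Proof.* Parts 1 and 3, and the upper bound in part 2, are immediate from Theorems 2 and 6.

For the remaining bound, $k\ge6$ gives $m^2\ge k$, so $0\le1/2-\varepsilon_k\le1/2$. If $H<2n^3m$, then $H\lesssim1$ and part 1 of Theorem 2 suffices. Otherwise, take the largest $h$ with $2n^3m^h\le H$. Then $1\le h<n$ and $m^h\gtrsim H$. Part 2 of Theorem 2 gives

$$g_{\rm ac}(n,k,\gamma)\gtrsim m^hk^{(n-h)/2}=k^{n/2}(m^h)^{1/2-\varepsilon_k}\gtrsim k^{n/2}H^{1/2-\varepsilon_k}.\qquad∎$$

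The necessary horizons in part 3 are exponential in $n$ for $k\ge10$ in general, and for $k\ge6$ in the acyclic case. For even $k$, the least horizon that permits $(k/2)^n$ steps on a DMDP lies between $(k/8)^n$ and $(k/2)^n$, up to polynomial factors.

## 6 Summary and Outlook

For $k\ge10$, the lower bound of Agarwal, Wajid, and Kalyanakrishnan (2025) cannot be extended to deterministic MDPs with a fixed discount factor, or even with a horizon subexponential in $n$. The table shows the base of the exponential growth in $n$ of the longest locally-improving sequence, for any fixed $k\ge2$ and $\gamma\in(0,1)$.

| Class of MDPs | Lower bound from Section 4 | Previous upper bound | New upper bound |
|---|---|---|---|
| Deterministic, acyclic | $k^{1/2}$ | $\alpha(k)>k-1$ | $k^{1/2}$ |
| Deterministic | $k^{1/2}$ | $\alpha(k)>k-1$ | $k^{2/3}$ |

By Proposition 5, the base for stochastic MDPs is at least $\lfloor k/2\rfloor$. At every fixed discount factor, deterministic and stochastic MDPs are therefore exponentially separated for each $k\ge10$.

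We have not determined the base for general DMDPs. By part 2 of Theorem 6, a family exceeding $k^{1/2}$ must visit policies with cycles of length $\Omega(n)$. Our argument loses ground because the states that support a counter on the tail might also help to reset the cycle. It remains open whether they can do both.
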